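\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\mis}{mis}

\title{Private Data Release Needs Linear Time, Even with an Index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Private synthetic data with constant error on $m$ linear queries over a domain of size $N$ can be computed in time nearly linear in $m+N$. Since the queries are public, one may hope to do better by indexing them in advance. The recent Fast-MWEM algorithm obtains time $\tilde O(N\sqrt m)$ in this way, assuming an ideal inner product index. We show that, under the Planted Orthogonal Vectors conjecture, no index of any kind gives a polynomial speed-up on general workloads. Whenever $m$ and $N$ are polynomially related, every mechanism with the privacy and sample complexity of MWEM needs time $(m+N)^{1-o(1)}$, even after arbitrary polynomial-time preprocessing. This holds for every constant error below $1$, and even when only one synthetic record is requested. The same bound follows for scalar-private linear programs. If exponentially secure local pseudorandom generators also exist, it extends to every polylogarithmic sample complexity.
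\end{abstract}

\section{Introduction}

A central task in differential privacy (DP) \citep{dmns} is to replace a sensitive dataset by a synthetic one that gives nearly the same answers to a workload of $m$ linear queries. Very little data is needed. On a domain of size $N$, constant error is possible with $O(\log m\log N)$ records \citep{blr}, and private multiplicative weights \citep{hr} and its offline form MWEM \citep{hlm} achieve this in polynomial time.

The running time, however, is not logarithmic. Each round of MWEM scans all $m$ queries to select one, and then updates all $N$ weights. The workload is public and is often fixed long before the data arrives, so it is natural to move this work into a preprocessing phase.

\citet{fastmwem} propose to do so. Their Fast-MWEM algorithm combines lazy Gumbel sampling with an index for Maximum Inner Product Search (MIPS), and takes expected time $O(N\sqrt m)$ per round. The analysis assumes that the index returns the top $k$ inner products in time proportional to $k$.

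Under the Strong Exponential Time Hypothesis (SETH), no such index can be built in polynomial time for all workloads, even approximately \citep{williams,arw}. This rules out one implementation, but leaves the goal open. A release mechanism never has to name a badly answered query. Indeed, MIPS is hard with or without privacy, whereas without privacy the dataset is its own perfect synopsis. The question is therefore the following.

\begin{center}
\emph{After polynomial-time preprocessing of the workload,\\ can any mechanism release private synthetic data in sublinear time?}
\end{center}

\subsection{Our Results and Techniques}

We answer this question negatively, assuming the Planted Orthogonal Vectors (OV) conjecture of \citet{kpr}. The conjecture says that finding an orthogonal pair planted in two random lists of vectors takes essentially quadratic time.

\paragraph{Private Linear Query Release.}
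Our main result combines Theorems~\ref{thm:queries} and~\ref{thm:domain}.

\begin{theorem}\label{thm:main}
Assume the Planted OV conjecture. Fix constants $a,c,\eps>0$ and $\alpha,\beta\in(0,1)$, and let $N=\lceil m^a\rceil$. No $(\eps,1/N)$-DP mechanism has all three of the following properties:
\begin{itemize}
\item it preprocesses the workload in polynomial time;
\item on every workload and every dataset of some size $n=O(\log m\log N)$, it outputs a synthetic histogram with error at most $\alpha$ with probability at least $1-\beta$;
\item once the dataset arrives, it runs in expected time $(m+N)^{1-c}$.
\end{itemize}
\end{theorem}

The exponent is tight, since time $\tilde O(m+N)$ is possible with no index (Section~\ref{sec:warmup}). Taking $a$ small rules out time $\tilde O(N\sqrt m)$, and more generally $m^{1-c}\operatorname{poly}(N)$. Taking $a$ large rules out $N^{1-c}\operatorname{poly}(m)$. The index may be randomized, secret, and valid for a single use.

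The bound in terms of $N$ holds even for $n=N^{\Omega(1)}$ and $\delta=o(1/n)$. The bound in terms of $m$ extends to every $n=\operatorname{polylog}(m)$ and $\delta=o(1/n)$ under an additional cryptographic assumption (Theorem~\ref{thm:prg}).

\paragraph{Private Linear Programming.}
For scalar-private, low-sensitivity LPs with $m$ constraints and $d$ variables, we obtain a lower bound of $(m+d)^{1-o(1)}$ after polynomial-time preprocessing of the public constraint matrix (Theorem~\ref{thm:lp}).

\paragraph{Our Techniques.}
We must extract a search algorithm from a mechanism that only outputs records. This takes three steps.
\begin{itemize}
\item \textbf{Hiding the instance.} We scatter the coordinates of an OV instance among many dummy coordinates. Privacy prevents the mechanism from reusing the locations in its dataset, so it has to predict the planted vector at a new location. This remains true when each record is repeated $\Theta(\log N)$ times, which is how a logarithmic amount of signal fills a dataset of size $\log m\log N$.
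\item \textbf{Amplifying a weak test.} The prediction almost always lands on a dummy coordinate, where we cannot check it. We therefore get only a polynomially small advantage. By padding a small set of real vectors with many random ones, we turn this advantage into a filter that discards almost all candidate pairs.
\item \textbf{Sharing the dataset.} For the bound in $N$, even constructing a valid dataset takes a linear scan. We perform that scan once, on a pool of points shared by polynomially many workloads. In each workload, privacy forces the mechanism to find a new solution.
\end{itemize}

\subsection{Related Work}

\citet{dnrrv} showed that private synthetic data is hard to generate if one-way functions exist. We use their observation that a private mechanism must produce a valid record that it was not given. Hardness was later extended to marginals \citep{uv}, to arbitrary output formats \citep{ullman,kmuw}, and to coresets \citep{coreset}. These results need a superpolynomially large domain or workload, and they do not address mechanisms with $\operatorname{poly}(m,N)$ offline time. To our knowledge, ours are the first lower bounds for private release in that setting.

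\citet{wuwirth} show that private selection takes $\Theta(\sqrt m)$ sorted and random accesses to the scores. \citet{blocki} bound the number of probes to the dataset. Without privacy, \citet{aamand} prove lower bounds for identifying one of many preprocessed random distributions from samples. Their instances resemble ours, but their bound is for list-of-points data structures and requires the distribution to be named.

Splitting an offline instance into blocks to refute a data structure is standard; see \citet{arw}. Our padding step is in the spirit of hardness self-amplification \citep{hs}. Appendix~\ref{app:prg} hides a key among decoys, as in the fuzzy vault of \citet{js}. It then uses a local generator to make labels unpredictable, as \citet{dv} do for hardness of learning.

\section{Preliminaries}

Logarithms are to base $2$ unless written $\ln$. Two datasets are neighbors if they differ in one record.

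\begin{definition}
A randomized algorithm $\cA$ is $(\eps,\delta)$-\textbf{differentially private} if $\Pr[\cA(X)\in E]\le e^\eps\Pr[\cA(X')\in E]+\delta$ for all neighbors $X,X'$ and all events $E$.
\end{definition}

Iterating the definition gives \emph{group privacy}: if $X$ and $X'$ differ in at most $g$ records, then
\begin{equation}\label{eq:group}
\Pr[\cA(X)\in E]\le e^{g\eps}\bigl(\Pr[\cA(X')\in E]+g\delta\bigr).
\end{equation}

\begin{definition}
Given $M$ and $D$, define $p$ by $(1-p^2)^D=M^{-4}$. A \textbf{Planted OV} instance consists of a left list and a right list of $M$ vectors in $\{0,1\}^D$. All entries are independent $\mathrm{Bernoulli}(p)$ bits, except in one left and one right vector at uniformly random positions. Each coordinate of this planted pair is independently $(1,0)$, $(0,1)$ or $(0,0)$, with probabilities $p$, $p$ and $1-2p$.
\end{definition}

With high probability the planted pair is the only orthogonal pair. Our proofs work equally well with any fixed exponent larger than $2$ in place of $4$.

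\begin{conjecture}[\citealp{kpr}]\label{conj}
Let $D=\omega(\log M)$ and $D=M^{o(1)}$. For every constant $c>0$, no randomized algorithm running in time $O(M^{2-c})$ finds an orthogonal pair in a Planted OV instance with probability at least $2/3$.
\end{conjecture}

This is the search form of the conjecture for two lists, which is implied by the decision form. We use it only for $D=\lceil \log M\,(\log\log M)^4\rceil$. The algorithms of \citet{awy} and \citet{aaz} take time $M^{2-o(1)}$ in this dimension. By Markov's inequality, to refute the conjecture it suffices to succeed with probability $1-o(1)$ in expected time $M^{2-\Omega(1)}$.

\section{Method \& Framework}

\subsection{Setting}

Let $\cX$ be a domain of size $N$. A workload is a matrix $Q\in\{0,1\}^{m\times N}$ whose rows are queries $q:\cX\to\{0,1\}$. A dataset $X\in\cX^n$ has normalized histogram $h$, and $q(X)=\langle q,h\rangle$.

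\begin{definition}
An \textbf{indexed mechanism} is a pair of randomized word-RAM algorithms. The \emph{preprocessing} algorithm maps $Q$ to an index $\cH$. The \emph{release} algorithm receives $X$, has random access to $Q$ and $\cH$, and outputs a distribution $\hat p$ on $\cX$ as a list of its nonzero entries.
\end{definition}

Privacy and accuracy are required for each fixed $Q$, with probabilities taken over the coins of both algorithms. Only $\hat p$ is published. Running times are expectations for the worst $Q$ and $X$. The parameters $N$ and $n$ are efficiently computable functions of $m$, and the mechanism must work for all large $m$.

Our reductions use a single sample $Y\sim\hat p$, which can be drawn in time nearly linear in the length of the output. They need only the following weak form of accuracy.

\begin{definition}
An indexed mechanism is \textbf{$\gamma$-faithful} if $\Pr[q(Y)=1]\ge\gamma$ for every workload $Q$, every dataset $X$, and every $q\in Q$ with $q(X)=1$.
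\end{definition}

If $\|Q(\hat p-h)\|_\infty\le\alpha$ with probability $1-\beta$, then the mechanism is $(1-\alpha)(1-\beta)$-faithful. When a construction has fewer than $m$ queries or $N$ points, we pad $Q$ with zero rows or zero columns.

\subsection{MWEM without an index}\label{sec:warmup}

We first recall why nearly linear time suffices. Let $\eps,\alpha,\beta$ be constants and $N\le\operatorname{poly}(m)$. MWEM is $(\eps,0)$-DP and accurate with $O(\log N)$ rounds and $n=O(\log m\log N)$ records \citep{hlm}.

The current histogram in each round is a function of earlier private outputs. In the selection step we may therefore replace it by $O(\log m)$ samples from it, at no cost in privacy. With high probability this changes every score by at most $\alpha/10$. A round then costs $\tilde O(m+N)$. Sampling of this kind is standard in multiplicative weights methods \citep{gk}.

Some limit on preprocessing is necessary for a lower bound. In quasipolynomial time one can run MWEM on all $N^n$ datasets and store the results in a secret table.

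\subsection{From vectors to matching strings}

It is convenient to make the instance more symmetric. Let the alphabet $\Sigma$ consist of the $r$-element subsets of $[W]$. Each symbol is disjoint from the same fraction $\theta$ of all symbols. Two strings $u,v\in\Sigma^k$ \textbf{match} if $u_t\cap v_t=\emptyset$ for all $t\in[k]$.

\begin{lemma}\label{lem:strings}
Let $1\le w\le 3\ln\log M$ and $k=\lfloor (\ln M)/(2w)\rfloor$. For large $M$ there are $W$ and $r$ with
\[
\log|\Sigma|\le(\log\log M)^4,\qquad e^{-2w}\le\theta\le e^{-w},
\]
such that the vectors of a Planted OV instance can be converted to strings in $\Sigma^k$ in time $M^{1+o(1)}$. Every string is uniformly distributed. The non-planted strings are independent of one another and of the planted pair. The planted strings match with probability $1-o(1)$.
\end{lemma}

The proof is in Appendix~\ref{app:lemmas}.

To \textbf{scramble} a collection of strings, draw independent uniform permutations $\pi_1,\dots,\pi_k$ of $[W]$ and apply $\pi_t$ to the $t$-th symbol of every string. A fixed string becomes uniform. A fixed matching pair becomes a uniform matching pair. Independent uniform strings remain so, and after scrambling they are independent of the permutations.

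\subsection{A weak test suffices}

\begin{definition}
A \textbf{test on $m$ strings with gap $\xi$} has a randomized builder, which preprocesses $m$ strings, and a randomized query algorithm, which then accepts or rejects a string $v$. For a known threshold $\lambda$, it satisfies the following.
\begin{itemize}
\item \emph{Null case.} For every fixed $v$, if the $m$ strings are independent and uniform, the test accepts with probability at most $\lambda$.
\item \emph{Planted case.} For every fixed matching pair $(u,v)$, if a uniformly chosen one of these strings is replaced by $u$, the test accepts with probability at least $\lambda+\xi$.
\end{itemize}
\end{definition}

These probabilities are averages over the strings, so repeating the test on the same strings need not reduce its error. We will instead keep a small fraction of the strings and redraw the rest. The following standard fact, proved in Appendix~\ref{app:lemmas}, controls the influence of the strings we keep.

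\begin{lemma}\label{lem:var}
Let $\phi$ be a symmetric $[0,1]$-valued function of i.i.d.\ variables $Z_1,\dots,Z_m$. For $1\le\ell\le m$, we have $\Var\bigl(\E[\phi\mid Z_1,\dots,Z_\ell]\bigr)\le\ell/m$.
\end{lemma}

\begin{lemma}\label{lem:test}
Fix $c\in(0,1/2]$ and $\mu\in(0,1/4]$, and let $m=\lfloor M^\mu\rfloor$. Suppose that, for the strings of Lemma~\ref{lem:strings}, there is a test on $m$ strings with gap $\xi\ge m^{-c/8}$, expected building time at most $\sqrt M$, and expected query time $m^{1-c+o(1)}$. Then Conjecture~\ref{conj} is false.
\end{lemma}

\begin{proof}
We may assume that the builder first shuffles its input, so that the acceptance probability is symmetric in the $m$ strings. Let
\[
\ell=\lfloor m^{1-c/2}\rfloor,\qquad R=\lceil 16\xi^{-2}\ln M\rceil\le m^{c/4+o(1)}.
\]
Split the left strings into \emph{cores} of size $\ell$, padding the last with uniform strings. For each core, run the builder $R$ times independently, each time on the core together with $m-\ell$ fresh uniform strings.

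For each right string $v$ and each core, query all $R$ structures. \emph{Flag} the pair if at least a $\lambda+\xi/2$ fraction of them accept. For a flagged pair, compare the original right vector with all the original vectors of the core, and report any orthogonal pair.

Let $\phi$ be the acceptance probability conditioned on $v$ and the core. By Hoeffding's inequality, the observed fraction differs from $\phi$ by less than $\xi/4$, except with probability $2M^{-2}$.

Consider any pair other than the one that contains both planted strings. Its core consists of independent uniform strings that are independent of $v$. Given $v$, the mean of $\phi$ is at most $\lambda$, and its variance is at most $\ell/m$ by Lemma~\ref{lem:var}. By Chebyshev's inequality, the pair is flagged with probability at most
\[
\frac{16\ell}{m\xi^2}+2M^{-2}=O(m^{-c/4}).
\]

For the remaining pair, condition on the planted strings and on the event that they match. Now the mean of $\phi$ is at least $\lambda+\xi$. Lemma~\ref{lem:var}, applied to the other $m-1$ strings, bounds its variance by $(\ell-1)/(m-1)\le\ell/m$. This pair is therefore flagged with probability $1-o(1)$, and the algorithm succeeds.

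Since $R\le\ell$, building takes total expected time $M^{3/2+o(1)}$. The queries take expected time
\[
O(M^2/\ell)\cdot R\cdot m^{1-c+o(1)}\le M^2m^{-c/4+o(1)}.
\]
The comparisons also take expected time $M^2m^{-c/4+o(1)}$. The total is $M^{2-\mu c/4+o(1)}$.
\end{proof}

\subsection{Linear time in the number of queries}

\begin{theorem}\label{thm:queries}
Assume Conjecture~\ref{conj}. Fix $\eps>0$, $\gamma\in(0,1]$, $c\in(0,1/2]$ and $C\ge1$. Suppose that
\[
2^{(\log\log m)^5}\le N\le m^C,\qquad n\le C\log m\log N,\qquad \delta\le 1/N.
\]
Then no $(\eps,\delta)$-DP, $\gamma$-faithful indexed mechanism has preprocessing time $m^C$ and release time $m^{1-c}$.
\end{theorem}

\begin{proof}
Given such a mechanism, we construct a test for Lemma~\ref{lem:test}. Apply Lemma~\ref{lem:strings} with $w=\ln(4/\gamma)$, so that $\theta\le\gamma/4$ and $k=\Theta(\log M)$. Let $m=\lfloor M^\mu\rfloor$ for a small constant $\mu$, and set
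\[
L=\bigl\lfloor\min\{N/|\Sigma|,\ m^{c/10}\}\bigr\rfloor,\qquad g=\Bigl\lfloor\frac{\ln L}{2\eps}\Bigr\rfloor.
\]
Since $|\Sigma|=N^{o(1)}$ and $m\ge N^{1/C}$, we have $\ln L\ge\frac{c}{20C}\ln N$ for large $M$. In particular, $L$ grows faster than every power of $k$.

It also follows that $(k-1)g\ge c_1\log M\log N$ for a constant $c_1>0$ that does not depend on $\mu$. As $n\le C\mu\log M\log N$, a small enough $\mu$ ensures $n\le(k-1)g$. Fix multiplicities $n_1,\dots,n_{k-1}\in\{0,\dots,g\}$ that sum to $n$.

The test is Algorithm~\ref{alg:test}. It uses the domain $[L]\times\Sigma$, and we call $j$ the \emph{column} of the point $(j,z)$. For small $\mu$, the building time is at most $\sqrt M$. The query time is $m^{1-c+o(1)}$.

\begin{algorithm}[h]
\caption{A test from a private mechanism}\label{alg:test}
\begin{algorithmic}[1]
\Procedure{Build}{$u^1,\dots,u^m$}
\State Scramble the strings and store the permutations.
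\State Draw distinct columns $j_1,\dots,j_k\in[L]$ uniformly at random.
\State Form $U\in\Sigma^{m\times L}$ with $U_{i,j_t}=u^i_t$ and all other entries independent and uniform.
\State Let $q_i(j,z)=\mathbf 1[U_{i,j}\cap z=\emptyset]$ for $i\in[m]$, and preprocess this workload.
\EndProcedure
\Procedure{Query}{$v$}
\State Apply the stored permutations to $v$, and let $x_t=(j_t,v_t)$ for $t\in[k]$.
\State Let $X$ consist of $n_t$ copies of $x_t$ for each $t<k$.
\State Run the release algorithm on $X$ and draw $Y\sim\hat p$.
\State Accept if $Y=x_k$.
\EndProcedure
\end{algorithmic}
\end{algorithm}

\emph{Null case.} The table $U$ is independent of the columns $j_t$ and of the permutations. Given $U$ and $x_1,\dots,x_{k-1}$, the point $x_k$ is therefore uniform among all points outside columns $j_1,\dots,j_{k-1}$. It is also conditionally independent of $Y$. The test accepts with probability at most
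\[
\lambda:=\frac1{(L-k+1)|\Sigma|}.
\]

\emph{Planted case.} Let $i^*$ be the position of the planted string. After scrambling, the planted pair is a uniform matching pair. The joint distribution can thus be generated in the following order. Draw $U$ and $i^*$ uniformly. Draw the columns $j_t$ independently of them. Finally, draw each $v_t$ independently and uniformly among the symbols disjoint from $U_{i^*,j_t}$. Condition on $U$ and $i^*$, which fixes the workload.

Every record of $X$ satisfies $q_{i^*}$, so $\Pr[q_{i^*}(Y)=1]\ge\gamma$.

Next, fix $t<k$, and let $X'$ be $X$ with the copies of $x_t$ replaced by a fixed point. Given the points $x_s$ with $s<k$ and $s\ne t$, which determine $X'$, the column $j_t$ is uniform among $L-k+2$ columns. The output on $X'$ therefore lies in column $j_t$ with probability at most $2/L$. Apply \eqref{eq:group} for each value of $x_1,\dots,x_{k-1}$ and average. Since $e^{g\eps}\le\sqrt L$ and $\delta\le1/L$, summing over $t$ gives
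\[
\Pr\bigl[Y\text{ lies in one of the columns }j_1,\dots,j_{k-1}\bigr]\le k\sqrt L\cdot\frac{2+g}{L}=o(1).
\]

Let $F$ be the set of points that satisfy $q_{i^*}$ and lie outside these columns. We have shown that $\Pr[Y\in F]\ge\gamma/2$ for large $M$. The set $F$ has exactly $\theta(L-k+1)|\Sigma|=\theta/\lambda$ elements. Given $x_1,\dots,x_{k-1}$, the point $x_k$ is uniform on $F$ and independent of $Y$. Hence
\[
\Pr[Y=x_k]=\Pr[Y\in F]\cdot\frac\lambda\theta\ge2\lambda.
\]
The test has gap $\lambda\ge m^{-c/10-o(1)}\ge m^{-c/8}$. Lemma~\ref{lem:test} now contradicts Conjecture~\ref{conj}.
\end{proof}

\subsection{Larger datasets}

The proof above has only $O(\log m)$ distinct records to work with. To reach larger datasets, we turn the right string into a key that the matching left string can decode piece by piece. We then stretch that key with a local generator.

\begin{assumption}\label{ass:prg}
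For every integer $B\ge1$, there are $\eta\in(0,1)$ and a polynomial-time samplable family of circuits $G:\{0,1\}^s\to\{0,1\}^{s^B}$ with two properties. Each output bit reads at most $s^{1-\eta}$ input bits. For all large $s$, no circuit of size $2^{\eta s}$ that is given $G$ distinguishes its output on a uniform seed from a uniform string with advantage $1/10$.
\end{assumption}

Natural candidates are generators in the style of \citet{goldreich} with large locality. The assumption asks for fully exponential security, which is more than is conjectured at constant locality.

\begin{theorem}\label{thm:prg}
Assume Conjecture~\ref{conj} and Assumption~\ref{ass:prg}. Fix $\eps,a>0$, $c\in(0,1/2]$ and $C\ge1$. Let $N=\lceil m^a\rceil$, $n\le\log^Cm$ and $\delta=o(1/n)$. Then no $(\eps,\delta)$-DP, $0.9$-faithful indexed mechanism has preprocessing time $m^C$ and release time $m^{1-c}$.
\end{theorem}

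The proof is in Appendix~\ref{app:prg}.

\subsection{Linear time in the domain size}

We now exchange the roles of points and queries, so that the left strings form the domain. No cryptographic assumption is needed here.

\begin{theorem}\label{thm:domain}
Assume Conjecture~\ref{conj}. Fix $\eps,a>0$, $\gamma\in(0,1]$, $c\in(0,1/2]$ and $C\ge1$. Let $N=\lceil m^a\rceil$, $n\le N^{c/10}$ and $\delta=o(1/n)$. Then no $(\eps,\delta)$-DP, $\gamma$-faithful indexed mechanism has preprocessing time $m^C$ and release time $N^{1-c}$.
\end{theorem}

Suppose that such a mechanism exists. Let $m=\lfloor M^\mu\rfloor$, with $\mu$ small enough that $N\le M^{1/4}$ and that writing down and preprocessing one workload takes time at most $M^{1/4}$.

Apply Lemma~\ref{lem:strings} with $w=1$. Truncate the strings to the largest length $k$ for which $N\theta^k\ge N^{c/4}$. This is possible because $k\le\ln N$. We have $k=\Theta(\log N)$ and $N\theta^k\le e^2N^{c/4}$.

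Given a list $u^1,\dots,u^N$ of strings, define a workload on the domain $[N]$ as follows. Let $T=\lceil k^{1/3}\rceil$. For every sequence $(t_1,z_1),\dots,(t_T,z_T)$ in $[k]\times\Sigma$, include the query
\[
x\longmapsto\prod_{i=1}^T\mathbf 1\bigl[u^x_{t_i}\cap z_i=\emptyset\bigr].
\]
There are $(k|\Sigma|)^T=m^{o(1)}$ such queries.

To \emph{perturb} a string, replace each symbol independently, with probability $\sigma=k^{-1/4}$, by a uniform symbol. Consider the following experiment for a fixed string $v$.
\begin{enumerate}
\item List $N-1$ independent uniform strings, followed by a last string $u$.
\item Mark the first $n$ strings in the list that match $v$. Fail if there are fewer than $n$.
\item Shuffle the list and preprocess its workload. Run the release algorithm on the dataset $X$ formed by the new positions of the marked strings.
\item Succeed if $Y$ is the new position of $u$.
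\end{enumerate}

\begin{claim}\label{claim:last}
If $u$ is obtained by perturbing a uniform string that matches $v$, the experiment succeeds with probability at least $N^{-c/4-o(1)}$.
\end{claim}

\begin{proof}
First let $u$ be uniform. With probability $1-o(1)$, the number $K$ of matches is at least $N^{c/4}/2$. Condition on a shuffled list with this property. The original order is then a uniform permutation, and $X$ is a uniform ordered tuple of $n$ distinct matches.

Given the other records, each record is uniform among $K-n+1$ matches. Replacing it by a fixed point and applying privacy gives
\[
\Pr[Y\in X]\le n\Bigl(\frac{e^\eps}{K-n+1}+\delta\Bigr)=o(1).
\]

For a string, or its position, let $\mis(\cdot)$ count the symbols that intersect the corresponding symbol of $v$. Every query with $z_i=v_{t_i}$ for all $i$ is satisfied by all of $X$. Averaging faithfulness over uniform $t_1,\dots,t_T$ gives $\E[(1-\mis(Y)/k)^T]\ge\gamma$. With $\tau=k^{3/4}$, it follows that
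\[
\Pr[\mis(Y)\le\tau]\ge\gamma-e^{-T\tau/k}=\gamma-o(1).
\]

Now condition also on $X$ and $Y$. These reveal information about the original order only through the relative order of the matches. A given non-match was last with probability $1/N$. A given match outside $X$ was last with probability $\frac KN\cdot\frac1{K-n}\ge\frac1N$. For uniform $u$ and large $M$, we conclude that
\[
\Pr[\text{success and }\mis(u)\le\tau]\ge\frac{\gamma}{2N}.
\]

Finally, change the distribution of $u$ to the one in the claim. On strings with $\mis(u)\le\tau$, its density relative to the uniform distribution is
\[
\prod_{t=1}^k\Bigl(\sigma+\frac{1-\sigma}{\theta}\,\mathbf 1[u_t\cap v_t=\emptyset]\Bigr)
\ge\theta^{-k}(\sigma\theta)^\tau(1-\sigma)^k
=\theta^{-k}e^{-o(k)}\ge N^{1-c/4-o(1)}.
\]
Multiplying the last two bounds proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:domain}]
Pad the left list with uniform strings so that its length is divisible by $\lfloor N/2\rfloor$. Perform $R=\lceil N^{c/2}\rceil$ rounds of the following procedure, with fresh randomness each time.
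\begin{enumerate}
\item Scramble both lists, and perturb each left string.
\item Draw one \emph{pool} of $\lceil N/2\rceil$ uniform strings.
\item Partition the left list at random into blocks of size $\lfloor N/2\rfloor$. For each block, shuffle it together with the pool and preprocess the resulting workload.
\item For each right string $v$, scan the pool once to find its first $n$ matches, skipping $v$ if there are fewer. For each block, run the release algorithm on the positions of these matches. If $Y$ corresponds to a left vector, check whether it is orthogonal to the right vector.
\end{enumerate}
The releases take expected time
\[
R\cdot M\cdot O(M/N)\cdot N^{1-c+o(1)}=M^2N^{-c/2+o(1)}.
\]
All other work takes expected time $O(M^{3/2})$.

Condition on the planted strings and on the event that they match. Except with probability $O(R^2N^2/M)=o(1)$, no other string shares a block with the planted left string in two different rounds. Condition on partitions with this property. The rounds are then independent as far as the planted pair is concerned.

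Each round reproduces the experiment of Claim~\ref{claim:last}, with the pool listed first and the planted string last, unless the pool has fewer than $n$ matches. The expected number of matches in the pool is at least $N^{c/4}/2$, so this exception has probability $\exp(-\Omega(N^{c/4}))$. Each round thus finds the planted pair with probability at least $N^{-c/4-o(1)}$. Some round finds it with probability $1-o(1)$, contradicting Conjecture~\ref{conj}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The mechanism is $(1-\alpha)(1-\beta)$-faithful, and $1/N=o(1/n)$. After decreasing $c$, apply Theorem~\ref{thm:queries} if $a\le1$, and Theorem~\ref{thm:domain} if $a>1$.
\end{proof}

\section{Solving LPs Privately Needs Linear Time}

In a scalar-private, low-sensitivity feasibility LP \citep{hsu}, the matrix $A\in[-1,1]^{m\times d}$ is public and the vector $b\in\mathbb R^m$ is private. Neighboring inputs satisfy $\|b-b'\|_\infty\le\Delta_\infty$. Given that some distribution $x$ on $[d]$ satisfies $Ax\le b$, the goal is to output a distribution $\hat x$ with $A\hat x\le b+\alpha\mathbf 1$.

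For polynomially related $m$ and $d$, multiplicative weights with the exponential mechanism achieves any constant error once $1/\Delta_\infty$ is a large enough multiple of $\log m\log d$. We allow a solver to preprocess $A$, to read $b$ by random access, and to list only the nonzero entries of $\hat x$. Any work that depends on $b$ counts toward its running time.

\begin{theorem}\label{thm:lp}
Assume Conjecture~\ref{conj}. Fix $a,c,\eps>0$, $C\ge1$ and $\alpha,\beta\in(0,1)$. Let $d=\lceil m^a\rceil$ and $\Delta_\infty=1/\lceil C\log m\log d\rceil$. No $(\eps,1/d)$-DP solver with polynomial preprocessing time achieves error $\alpha$ with probability $1-\beta$ in expected time $(m+d)^{1-c}$.
\end{theorem}

\begin{proof}
Let $n=1/\Delta_\infty$ and $N=d$. Given a workload $Q$ and a dataset with histogram $h$, take $A=-Q$ and $b=-Qh$. The LP is feasible at $x=h$. Changing one record changes $b$ by at most $\Delta_\infty$ in each coordinate, and each entry of $b$ can be computed on demand with $n$ lookups in $Q$.

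If the solver succeeds, then $\langle q,\hat x\rangle\ge q(X)-\alpha$ for all $q\in Q$. It therefore yields a private, $(1-\alpha)(1-\beta)$-faithful indexed mechanism, with a slowdown of $O(n)=O(\log^2m)$. After decreasing $c$, this contradicts Theorem~\ref{thm:queries} if $a\le1$, and Theorem~\ref{thm:domain} if $a>1$.
\end{proof}

\section{Conclusion \& Discussion}

Under the Planted OV conjecture, private synthetic data with constant error and the sample complexity of MWEM takes time $(m+N)^{1\pm o(1)}$, with or without a polynomial-time index. Polynomial speed-ups of the kind that \citet{fastmwem} observe must therefore rely on structure in the workload or the data.

Our results have three limitations. They rest on an average-case conjecture, and we do not know how to derive them from SETH. For datasets larger than $O(\log m\log N)$, the bound in $m$ also needs Assumption~\ref{ass:prg}. Finally, they concern synthetic data, and leave open whether some other private summary of the answers can be produced in sublinear time.

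\appendix

\section{Proofs of Lemmas~\ref{lem:strings} and~\ref{lem:var}}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:strings}]
Our choice of $D$ gives $p^2D=(4+o(1))\ln M$ and $1/p=\Theta((\log\log M)^2)$. Let $W=\lceil4w/p^2\rceil$ and $r=\lceil pW/2\rceil$. Then $kW\le D$ for large $M$, so each vector contains $k$ disjoint windows of $W$ coordinates.

Replace each window by a uniform $r$-subset of the positions of its ones. If it has fewer than $r$ ones, use a uniform $r$-subset of $[W]$. Every vector, including each planted one, has independent $\mathrm{Bernoulli}(p)$ entries. By symmetry its symbols are independent and uniform. Independence between strings is inherited from the vectors.

By a Chernoff bound, a window has fewer than $r$ ones with probability at most $e^{-pW/8}\le e^{-1/(2p)}=o(1/k)$. With probability $1-o(1)$, this happens in no window of the two planted vectors. Their supports are disjoint, so their strings then match.

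Finally, $\log|\Sigma|\le r\log W\le(\log\log M)^4$, and
\[
\Bigl(1-\frac r{W-r}\Bigr)^r\le\theta=\prod_{i=0}^{r-1}\Bigl(1-\frac r{W-i}\Bigr)\le e^{-r^2/W}.
\]
Since $w\le r^2/W\le(1+o(1))w$ and $r/W=o(1)$, we get $e^{-2w}\le\theta\le e^{-w}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:var}]
Choose $\lfloor m/\ell\rfloor$ disjoint sets $I\subseteq[m]$ of size $\ell$. The variable $\E[\phi\mid Z_I]-\E\phi$ is the orthogonal projection of $\phi-\E\phi$ onto the mean-zero functions of $Z_I$. These subspaces are mutually orthogonal by independence, and the projections have equal variance by symmetry. Bessel's inequality bounds that variance by $\Var(\phi)/\lfloor m/\ell\rfloor\le\frac14\cdot\frac{2\ell}{m}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:prg}}\label{app:prg}

Suppose that the mechanism exists. We construct a test on $m=\lfloor M^\mu\rfloor$ strings, running the mechanism on workloads with $2m$ queries.

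\paragraph{Parameters.}
Take $B=\lceil C\rceil+1$, and let $\eta$ be given by Assumption~\ref{ass:prg}. Apply Lemma~\ref{lem:strings} with $w=3\ln\log M$. Then $\theta\le\log^{-3}M$ and $k=\Theta(\log M/\log\log M)$.

Let $K$ be the largest power of two that is at most $(\log M)^{\eta/2}$. Identify a key $\kappa\in[K]^k$ with a seed of
\[
s=k\log K=\bigl(\tfrac{\eta}{12}+o(1)\bigr)\log M
\]
bits. Let $L=s^B$, so that $n/L=o(1)$.

\paragraph{The builder.}
Scramble the $m$ strings and sample $G$. For $j\in[L]$, let $S_j\subseteq[k]$ index the digits of the key that output bit $j$ reads. We have $|S_j|\le s^{1-\eta}$.

A \emph{clue} is a list of $K$ symbols. We also view it as a binary vector of length $J=K\lceil\log|\Sigma|\rceil$. The domain consists of the triples
\[
\bigl(j,\ (P_t)_{t\in S_j},\ y\bigr),\qquad j\in[L],\quad P_t\in\Sigma^K,\quad y\in\{0,1\}.
\]
The logarithm of its size is at most $s^{1-\eta}J+\log(2L)=o(\log M)$, so it has $m^{o(1)}$ points. The workload has two kinds of queries.
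\begin{itemize}
\item For each of the $m$ strings $u$, there is a \emph{decoding query}. For $t\in S_j$, it sets $\hat\kappa_t$ to be the first slot of $P_t$ whose symbol is disjoint from $u_t$, or $1$ if there is none. These digits determine output bit $j$ of $G$. The query accepts if that bit equals $y$.
\item For each $z\in\{0,1\}^J$ and $f\in\{0,1\}^k$, there is a \emph{checking query}. It accepts if $\langle z,P_t\rangle=f_t\pmod2$ for all $t\in S_j$.
\end{itemize}
There are $2^{J+k}=m^{o(1)}$ checking queries. Pad the workload to the required dimensions and preprocess it.

\paragraph{The query algorithm.}
Apply the stored permutations to $v$, and draw a uniform key $\kappa$. For each $t\in[k]$, form the \emph{true clue} $P^*_t$ by placing $v_t$ in slot $\kappa_t$ and independent uniform decoys in the other slots.

Draw $j_1,\dots,j_n\in[L]$ independently and uniformly. Run the release algorithm on the records
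\[
\bigl(j_i,\ (P^*_t)_{t\in S_{j_i}},\ G(\kappa)_{j_i}\bigr),\qquad i\in[n].
\]
Accept if $Y$ is a triple $(j,P,y)$ with $j\notin\{j_1,\dots,j_n\}$ and $y=G(\kappa)_j$.

\begin{claim}
In the planted case, the test accepts with probability at least $0.7-o(1)$.
\end{claim}

\begin{proof}
Let $u$ be the scrambled planted string. Except with probability $kK\theta=o(1)$, no decoy in any $P^*_t$ is disjoint from $u_t$. Condition on a workload, key and true clues with this property. The decoding query of $u$ then recovers the correct digits from the true clues. It accepts every record, so it accepts $Y$ with probability at least $0.9$.

For each $z$, the checking query with $f_t=\langle z,P^*_t\rangle\bmod2$ also accepts every record. A triple containing a clue other than the true one is rejected by at least half of these queries, and a padding point is rejected by all of them. Averaging faithfulness over $z$ shows that $Y$ is a triple with true clues with probability at least $0.8$. When both events hold, $y=G(\kappa)_j$.

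Finally, replacing record $i$ by a fixed point makes the dataset independent of $j_i$. By privacy, $j\in\{j_1,\dots,j_n\}$ has probability at most $n(e^\eps/L+\delta)=o(1)$.
\end{proof}

\begin{claim}
For small enough $\mu$, the test accepts in the null case with probability at most $0.6+o(1)$.
\end{claim}

\begin{proof}
The scrambled string $v$ is uniform and independent of the workload. The true clues are therefore uniform and independent of the workload and $\kappa$. Hence the whole experiment can be simulated from $G$ and the string $G(\kappa)$ alone.

If that string is replaced by a uniform one, its bit at any position outside $\{j_1,\dots,j_n\}$ is independent of the mechanism's input. The simulation then accepts with probability at most $1/2$.

The simulation takes expected time $m^{O(1)}$, with an exponent that does not depend on $\mu$. Stopping it after $m$ times this bound changes each probability by $o(1)$. For small $\mu$, it can then be implemented by a circuit of size at most $2^{\eta s}=M^{\Omega(1)}$. Assumption~\ref{ass:prg} gives the claim.
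\end{proof}

For large $M$, we have a test with threshold $0.62$ and gap $0.06$. Its query time is $m^{1-c+o(1)}$, and its building time is at most $\sqrt M$ for small $\mu$. Lemma~\ref{lem:test} contradicts Conjecture~\ref{conj}, which proves Theorem~\ref{thm:prg}. \qed

\end{document}
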